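# On the Width Needed to Learn with a Neural Tangent Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many neurons a two-layer ReLU network needs to classify data in $\mathbb R^d$ that its tangent features separate with margin $\gamma$. The known bounds were $\Omega(\gamma^{-1})$ and $\tilde O(\gamma^{-2})$, and closing this gap was left open by Munteanu, Omlor, Song and Woodruff. The answer is $\gamma^{-2+2/d}$, uniformly in $d$. Above this width, gradient descent from the coupled random initialization succeeds. Below it, on some data sets, every network errs on 49% of the points, however it is trained. The bounds parallel Bach's for random features and quadrature rules, with uniform errors in place of mean-square errors. We also obtain the minimax sample complexity in fixed dimension, and the width needed by the linearized network under weaker margin assumptions.

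## 1 Introduction

Near its random initialization, a wide neural network behaves like a linear model whose features are the gradients with respect to the weights (Jacot et al., 2018). For classification, the natural measure of difficulty is then the margin $\gamma$ with which these features separate the data at infinite width (Nitanda et al., 2019). Ji and Telgarsky (2020) proved that the margin also controls the width: gradient descent succeeds with $\tilde O(\gamma^{-8})$ neurons, where $\tilde O$ hides logarithms of the number $n$ of observations.

The correct power of $\gamma$ has remained unknown. Munteanu et al. (2022) reduced the width to $O(\gamma^{-2}\log n)$ by initializing neurons in identical pairs at a large scale. They proved that $\Omega(\gamma^{-1})$ neurons can be necessary, and that the linearized network needs only $O(\gamma^{-1}\log n)$ in the plane. They also showed that the usual proof, which samples the infinite-width separator at the initial weights, cannot go below $\gamma^{-2}$. They left open whether a nearly linear width suffices in general.

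A similar obstacle appears in numerical integration. Bach (2017a) showed that random feature expansions and kernel quadrature rules are instances of one problem. Monte Carlo weights are wasteful for both. Once the weights are optimized, the number of samples needed for a squared error $\lambda$ is essentially the number of eigenvalues above $\lambda$ of an integral operator. We show that the same count, at $\lambda=\gamma^2$, gives the width. Our results are as follows.

- In Section 4.1, we show that a single draw of $\tilde O(d^{3/2}\gamma^{-2+2/d})$ random neurons preserves, up to a constant factor, the margin of all data sets of margin $\gamma$, whatever their size.
- In Section 4.2, we show that no two-layer network can be narrower, up to logarithmic factors. Hence a nearly linear width is impossible for every $d\ge3$, and the best dimension-free exponent is $2$.
- In Section 4.3, we show that gradient descent attains this width. In fixed dimension it then has the minimax test error, of order $\gamma^{-2+2/d}/n$ up to logarithms.
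- In Section 5, we treat separators that are only bounded in $L_p$. The exponent for the linearized network becomes $\max\{2-2/d,\ p/(p-1)\}$.

## 2 Tangent Features of Two-Layer Networks

Let $S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$, and let $|\cdot|$ be the Euclidean norm. The uniform probability measure on $S$ is written $\tau$ when it refers to weights and $\rho$ when it refers to inputs. Except in Section 5 and its proof, $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on $d$.

### 2.1 Margins

The tangent feature of a neuron with direction $w\in S$ is $\varphi(w,x)=x\,1_{\langle w,x\rangle>0}$. For $v:S\to\mathbb R^d$, set

$$(Tv)(x)=\int_S\langle v(w),\varphi(w,x)\rangle\,d\tau(w),\qquad \mathcal F=\{Tv:\ |v(w)|\le1\text{ for all }w\}.$$

A distribution $P$ on $S\times\{-1,1\}$ **has margin $\gamma$** if some $f\in\mathcal F$ satisfies $yf(x)\ge\gamma$ almost surely. A data set is identified with its empirical distribution. This is the assumption of Ji and Telgarsky (2020) and Munteanu et al. (2022). They integrate over a Gaussian weight, and averaging $v$ over the norm of that weight gives the form above.

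### 2.2 Networks and training

We train the network of width $2m$ given by

$$F(W;x)=\frac1{\sqrt{2m}}\sum_{s=1}^m\big[\langle w_s^+,x\rangle_+-\langle w_s^-,x\rangle_+\big].$$

The **coupled initialization** $W_0$ at scale $\beta$ is $w_s^+=w_s^-=\beta z_s$, with $z_s$ independent standard Gaussian vectors. The directions $w_s=z_s/|z_s|$ are independent with law $\tau$.

The risk is $R(W)=\mathbb E_P\,\ell(yF(W;x))$, where $\ell(t)=\log(1+e^{-t})$. Gradient descent is the iteration $W_{t+1}=W_t-\nabla R(W_t)$, with $1_{t>0}$ as the derivative of $t_+$. Its stochastic version uses one fresh observation from $P$ at each step.

### 2.3 Integral operator

We regard $T$ as an operator from $L_2(\tau;\mathbb R^d)$ to $L_2(\rho)$. Then $\Sigma=TT^*$ is the integral operator of the tangent kernel. It acts on spherical harmonics of degree $k$ as a scalar $\mu_k$.

For fixed $d$, the decay of $\mu_k$ is known (Bietti and Mairal, 2019). We need it uniformly in $d$. Let $b_k=\binom{k+d-1}{d-1}$; for even $k$, this is the total dimension of the harmonics of even degree at most $k$. Appendix A shows that $\mu_k=0$ for odd $k\ge3$, that $\mu_k$ is non-increasing along even $k\ge2$, and that

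$$c\,d^{-3/2}\,b_k^{-d/(d-1)}\le\mu_k\le C\,d^{-3/2}\,b_k^{-d/(d-1)}\qquad\text{for even }k\ge d.\tag{1}$$

For small $\gamma$, the number of eigenvalues above $\gamma^2$ is therefore of order $d^{-3/2}\gamma^{-2+2/d}$.

## 3 Width as a Quadrature Problem

### 3.1 Optimized weights

Linearizing the network at $W_0$ gives the functions

$$\hat f_u(x)=\frac1m\sum_{s=1}^m\langle u_s,\varphi(w_s,x)\rangle,\qquad u_1,\dots,u_m\in\mathbb R^d.$$

Each is a quadrature rule for the integral $Tv$, with nodes $w_s$ and weights $u_s$. The usual analysis takes $u_s=v(w_s)$, for an error of order $m^{-1/2}$. The convergence proof, however, only needs good weights of moderate norm to exist. They may depend on all the nodes.

### 3.2 From mean-square errors to margins

For scalar features, Bach (2017a) obtains such weights from the operator inequality $\Sigma+\lambda I\preccurlyeq4(\hat\Sigma+\lambda I)$, where $\hat\Sigma$ is the sampled version of $\Sigma$. With $\hat\tau$ the empirical measure of the nodes, it reads

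$$\|T^*q\|_{L_2(\tau)}^2\le4\|T^*q\|_{L_2(\hat\tau)}^2+3\lambda\|q\|_{L_2(\rho)}^2\qquad\text{for all }q.$$

This controls a mean-square error. Classifying all $n$ points through it would require $\lambda\approx\gamma^2/n$, and the width would grow polynomially with $n$.

We instead prove the inequality with $L_1$-norms in all three places. Let $\mathcal K$ be the set of functions $g=\sum_iq_i\varphi(\cdot,x_i)$, over all finite families of points $x_i\in S$ and coefficients with $\sum_i|q_i|\le1$. Our goal is

$$\|g\|_{L_1(\tau)}\le8\|g\|_{L_1(\hat\tau)}+\varepsilon\qquad\text{for all }g\in\mathcal K.\tag{2}$$

The dual of (2) is a uniform approximation result with bounded weights.

### 3.3 Related work

**Linearized networks.** Paired initializations and large scales were used by Chizat et al. (2019) and Daniely (2020). Lee et al. (2020) applied leverage score sampling to tangent kernels in least-squares regression. Our analysis of the iterates is that of Ji and Telgarsky (2020), with the scaling of Munteanu et al. (2022). What is new in it is the reference point.

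**Approximation with chosen neurons.** The exponent $2-2/d$ is familiar from the discrepancy of half-spaces (Matoušek, 1995) and from shallow network approximation (Makovoz, 1996; Siegel and Xu, 2024). There the neurons are chosen after the target function is known. Liu et al. (2025) obtain optimal mean-square rates with fixed neurons. Here the neurons are random, serve all targets at once, and give uniform errors. Our lower bound also differs from approximation bounds, since the network has unrestricted weights and only has to reproduce signs.

**Tools.** Partitions of the sphere into small cells are standard in these questions (Bourgain and Lindenstrauss, 1988). Comparing an $L_1$-norm with its sampled version by symmetrization and contraction follows Talagrand (1990). Passing from large random averages to shattered sets goes back to Elton (1983), and we use the theorem of Mendelson and Vershynin (2003).

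## 4 Theoretical Analysis

### 4.1 Upper bound

The first result is proved in Appendix B.1.

**Proposition 1 (Uniform approximation of $\mathcal F$).** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, and let $w_1,\dots,w_m$ be independent with law $\tau$. If*

$$m\ge C\,d^{3/2}\,\varepsilon^{-2+2/d}\,\log\frac d\varepsilon\,\log\frac1\delta,\tag{3}$$

*then, with probability at least $1-\delta$, inequality (2) holds and*

$$\sup_{f\in\mathcal F}\ \min_{\max_s|u_s|\le8}\ \sup_{x\in S}|f(x)-\hat f_u(x)|\le\varepsilon.$$

With $\varepsilon=\gamma/2$, every distribution of margin $\gamma$ then admits weights $|u_s|\le8$ such that $y\hat f_u(x)\ge\gamma/2$ almost surely.

**Sketch of proof.** We cut the sphere of weights into cells of diameter about $h\approx m^{-1/(d-1)}$. Each $g\in\mathcal K$ is the sum of its cell averages and a remainder. Sampling the cell averages causes only a relative error, which the factor $8$ in (2) absorbs. The remainder of $\varphi(\cdot,x)$ is supported in a band of width about $h$, so its sampling error is about $\sqrt{h/m}$.

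### 4.2 Lower bound

We now use the operator on the side of the inputs. Set $d_\gamma=\min\{d,\log(1/\gamma)\}$, and let $\gamma_0>0$ be a small absolute constant. The next two results are proved in Appendices B.2 and B.3.

**Proposition 2 (Shattering).** *For all $d\ge2$ and $\gamma\le\gamma_0$, there are $n$ points of $S$ for which every labeling has margin $\gamma$, with*

$$c\,d_\gamma^{-3/2}\gamma^{-2+2/d}\le n\le\gamma^{-2}.$$

*They lie in a subspace of dimension at most $d_\gamma$.*

**Proposition 3 (Lower bound on the width).** *For all $d\ge2$ and $\gamma\le\gamma_0$, there is a data set of margin $\gamma$, with at most $\gamma^{-2}$ points, with the following property. Every function $x\mapsto a_0+\sum_{s=1}^ma_s(\langle w_s,x\rangle+t_s)_+$ with real parameters and*

$$1\le m\le\frac{c\,\gamma^{-2+2/d}}{d_\gamma^{5/2}\log(1/\gamma)}$$

*misclassifies at least 49% of the points.*

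Two comments are in order.

- Proposition 3 makes no assumption on the initialization, the algorithm or the size of the weights. It therefore also covers training that leaves the linearized regime.
- The eigenvalues describe separators $v$ that are bounded in $L_2$, whereas the margin requires $v$ to be bounded everywhere. We bridge this gap with sums of squared eigenfunctions, analogous to the leverage scores of Bach (2017a). By rotation invariance they are constant, both over weights and over inputs.

### 4.3 Learning by gradient descent

The next result is proved in Appendix B.4.

**Proposition 4 (Training).** *Let $P$ have margin $\gamma$, let $\epsilon\in(0,1)$, and let $m$ satisfy (3) with $\varepsilon=\gamma/2$. Set*

$$b=\frac2\gamma\log\frac8\epsilon,\qquad K=\Big\lceil\frac{128\,b^2}\epsilon\Big\rceil,$$

*and take a scale $\beta\ge32\,m^{3/2}K^2/(\epsilon\delta)$. With probability at least $1-2\delta$ over the coupled initialization, gradient descent satisfies $\frac1K\sum_{t<K}R(W_t)\le\epsilon$. Stochastic gradient descent satisfies the same bound in expectation over the observations.*

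The width depends neither on the size of the data set nor on $\epsilon$. For a data set of $n$ points and $\epsilon=1/(2n)$, the iterate of smallest risk classifies every point correctly.

**Corollary 5 (Optimal width).** *Let $d\ge2$, $\gamma\le\gamma_0$ and $n\ge\gamma^{-2}$. Consider all data sets in $\mathbb R^d$ with margin $\gamma$ and at most $n$ points. Let $M$ be either of the following:*

*(a) the smallest width at which each of them is classified correctly by some two-layer ReLU network;*

*(b) the smallest width at which, for each of them, gradient descent from the coupled initialization at a suitable scale finds such a network with probability at least $0.9$.*

*Then*

$$\frac c{\log^{7/2}(1/\gamma)}\ \le\ \frac M{\gamma^{-2+2/d}}\ \le\ \begin{cases}C\log^{5/2}(1/\gamma)&\text{if }d\le\log(1/\gamma),\\ C\log n&\text{otherwise.}\end{cases}$$

**Proof.** The lower bound is Proposition 3, and the first upper bound is Proposition 4. If $d>\log(1/\gamma)$, then $\gamma^{2/d}\ge e^{-2}$, and the second upper bound is the $O(\gamma^{-2}\log n)$ bound of Munteanu et al. (2022). It also follows from Appendix B.4, using $u_s=v(w_s)$ and Hoeffding's inequality in place of Proposition 1. ∎

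The exponent is thus $1$ in the plane and $4/3$ in dimension three, and it tends to $2$. For fixed $d$, the bounds of Propositions 3 and 4 differ by a factor of order $\log^2(1/\gamma)$.

**Sample complexity.** Draw $n$ independent observations from a distribution of margin $\gamma$. Train to zero classification error at the smallest width allowed by Proposition 4. By Appendix B.3, networks of width $2m$ produce at most $(2n+1)^{8md}$ labelings of $2n$ points. The bound of Blumer et al. (1989) for consistent classifiers then gives, with probability at least $1-3\delta$, a test error of at most

$$C\,\frac{md\log(2n)+\log(1/\delta)}n.$$

For fixed $d$ this is $\tilde O(\gamma^{-2+2/d}/n)$, which improves on the usual margin rate $\tilde O(\gamma^{-2}/n)$.

This rate is minimax up to logarithms. Let $N\ge2$ be the number of points in Proposition 2. Every distribution on these points with deterministic labels has margin $\gamma$. Every learner has expected error at least $c\min\{1,N/n\}$ on one of these distributions (Ehrenfeucht et al., 1989).

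## 5 Extension to Weaker Margins

Let $2\le p<\infty$. A data set has **$L_p$-margin $\gamma$** if $y_i(Tv)(x_i)\ge\gamma$ for all $i$, for some $v$ with $\|v\|_{L_p(\tau)}\le1$. For $p=2$, this is the ordinary margin in the reproducing kernel Hilbert space. In this section, constants may depend on $d$ and $p$. The proof is in Appendix B.5.

**Proposition 6 ($L_p$-margins).** *Let $\theta=\max\{2-2/d,\ p/(p-1)\}$, and let $w_1,\dots,w_m$ be independent with law $\tau$.*

*(a) Fix a data set of $n$ points with $L_p$-margin $\gamma$, and set $\Lambda=\log(4mn/\delta)$. If $m\ge C\gamma^{-\theta}\Lambda^5$, then with probability at least $1-\delta$ there are weights $u$ such that $\min_iy_i\hat f_u(x_i)\ge\gamma/2$ and $\frac1m\sum_s|u_s|^2\le C\Lambda$.*

*(b) For all small $\gamma$, there is a data set with $L_p$-margin $\gamma$ such that, if $m\le c\gamma^{-\theta}$, then with probability at least $1/2$ no $\hat f_u$ classifies it correctly.*

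For $d\ge3$, the exponent of Corollary 5 therefore persists exactly when $p\ge2(d-1)/(d-2)$. For smaller $p$, the separator can concentrate on a set of weights that the random neurons miss. At $p=2$, the exponent is $2$ in every dimension.

## 6 Conclusion

Up to logarithmic factors, the worst-case width for a tangent margin $\gamma$ is $\gamma^{-2+2/d}$. In fixed dimension, this is the number of eigenvalues of the tangent kernel above $\gamma^2$. About that many random neurons preserve the margin, and about that many inputs can be labeled arbitrarily.

Two questions remain. The first is the exact power of the logarithms. The second concerns independent initialization at the standard scale. Proposition 3 applies there, but Proposition 4 does not, and a polynomial gap to the upper bound of Ji and Telgarsky (2020) remains in that setting.

## Appendix A. Eigenvalues of the Tangent Kernel

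Here $\asymp$ means equality up to absolute constants. The kernel of $\Sigma$ is $\langle x,x'\rangle k_0(x,x')$, where $k_0(x,x')=\int1_{\langle w,x\rangle>0}1_{\langle w,x'\rangle>0}\,d\tau(w)$.

The operator with kernel $k_0$ is the square of the hemispherical transform, whose multipliers are classical (Rubin, 1999; Bach, 2017b, Appendix D). Its eigenvalues $\nu_k$ vanish for even $k\ge2$, and

$$\nu_k=\bigg(\frac{\Gamma(d/2)\,\Gamma(k/2)}{2\pi\,\Gamma((k+d)/2)}\bigg)^2\qquad\text{for odd }k.$$

The Funk–Hecke formula and the three-term recurrence of the Gegenbauer polynomials give, for $k\ge1$,

$$\mu_k=\frac{k\,\nu_{k-1}+(k+d-2)\,\nu_{k+1}}{2k+d-2}.$$

Hence $\mu_k=0$ for odd $k\ge3$. For even $k\ge2$, we have $\nu_{k+1}/\nu_{k-1}=\big(\frac{k-1}{k+d-1}\big)^2$. Thus $\nu_{k+1}\le\mu_k\le\nu_{k-1}$, which proves monotonicity.

Now let $k\ge d$ be even. The last ratio is at least $1/9$, so $\mu_k\asymp\nu_{k+1}$. Stirling's formula gives $\Gamma(t/2)^2\asymp2^{-t}t^{-1/2}\Gamma(t)$ for $t\ge1$. Therefore

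$$\mu_k\asymp\frac{\Gamma(d)\Gamma(k+1)}{\Gamma(k+d+1)}\sqrt{\frac{k+d+1}{d(k+1)}}\asymp\frac1{\sqrt d\,k\,b_k}.$$

Finally, $\frac{k+d-1}{d-1}\le b_k^{1/(d-1)}\le e\,\frac{k+d-1}{d-1}$. So $k\asymp d\,b_k^{1/(d-1)}$, and (1) follows.

## Appendix B. Proofs

Throughout, $a=\frac d{2(d-1)}\in(\frac12,1]$, so that $1/a=2-2/d$. For functions of the weight, $\|\cdot\|_1$ is the norm of $L_1(\tau;\mathbb R^d)$.

### B.1 Proof of Proposition 1

We use two facts about the sphere. A cap of Euclidean radius $r\le2$ has measure at least $\frac12(r/2)^{d-1}$ (Ball, 1997, Lemma 2.3). Also, $\tau\{w:|\langle w,x\rangle|\le t\}\le\sqrt d\,t$ for $x\in S$.

Let $\Lambda=d\log(3m)$ and

$$Z=\sup_{g\in\mathcal K}\Big[\tfrac12\|g\|_1-\frac1m\sum_s|g(w_s)|\Big]\in[0,\tfrac12].$$

The main step is to show that, for all $m\ge1$,

$$\mathbb EZ\le C\,d^{1/4}(\Lambda/m)^a.\tag{4}$$

Let $C_1$ be a large absolute constant. We may assume $m\ge2C_1\Lambda$, since (4) is otherwise trivial.

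**Reduction to a linear process.** Symmetrization with independent random signs $\sigma_s$ gives

$$\mathbb EZ\le2\,\mathbb E\sup_g\Big[\frac1m\sum_s\sigma_s|g(w_s)|-\tfrac14\|g\|_1\Big].$$

By Jensen's inequality, we may replace $\sigma_s$ by $\sqrt{\pi/2}\,\zeta_s$, with $\zeta_s$ independent standard Gaussians.

We next apply the Sudakov–Fernique inequality, conditionally on the nodes. It states that, of two Gaussian processes with the same mean function, the one whose increments have larger variances has the larger expected supremum (Vitale, 2000). Since $\big||z|-|z'|\big|\le|z-z'|$, we may replace $\zeta_s|g(w_s)|$ by $\langle\xi_s,g(w_s)\rangle$, with $\xi_s$ independent standard Gaussian vectors. Thus

$$\mathbb EZ\le\sqrt{2\pi}\ \mathbb E\sup_g\Big[\frac1m\sum_s\langle\xi_s,g(w_s)\rangle-\tfrac16\|g\|_1\Big].\tag{5}$$

**Partition.** Let $h=4(2C_1\Lambda/m)^{1/(d-1)}\le4$, and take the Voronoi cells of a maximal $h$-separated subset of $S$. Each cell $A$ has diameter at most $2h$ and contains an open cap of radius $h/2$. Hence $m\tau(A)\ge C_1\Lambda$.

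Let $\bar g$ be the function equal, on each cell, to the average of $g$ over that cell. Then $|\bar g|\le1$ and $\|\bar g\|_1\le\|g\|_1$. With $X_A=\frac1m\sum_{w_s\in A}\xi_s$, the supremum in (5) is at most $Z_1+Z_2$, where

$$Z_1=\sum_A\big(|X_A|-\tau(A)/6\big)_+,\qquad Z_2=\sup_g\frac1m\sum_s\langle\xi_s,(g-\bar g)(w_s)\rangle.$$

**Cell averages.** Fix a cell $A$. Let $k=m\tau(A)$, and let $m_A$ be the number of nodes in $A$. Given $m_A$, the vector $X_A$ has the law of $\sqrt{m_A}\,\xi/m$, with $\xi$ standard Gaussian. For $C_1$ large enough,

$$\mathbb P\big(|X_A|>\tau(A)/6\big)\le\mathbb P(m_A>2k)+\mathbb P(|\xi|^2>k/72)\le e^{-k/3}+2^{d/2}e^{-k/288}\le m^{-2}.$$

Moreover, $\mathbb E|X_A|^2=\tau(A)^2d/k\le\tau(A)^2$. The Cauchy–Schwarz inequality gives $\mathbb EZ_1\le\sum_A\tau(A)/m=1/m$.

**Remainder.** The expression in $Z_2$ is linear in $g$, so it suffices to consider $g=\pm\varphi(\cdot,x)$. Given the nodes, draw $w_s'$ uniformly in the cell of $w_s$, independently of the vectors $\xi_s$. Set $\chi_s(x)=1_{\langle w_s,x\rangle>0}-1_{\langle w_s',x\rangle>0}$. By Jensen's inequality and $|x|=1$,

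$$\mathbb EZ_2\le\frac1m\,\mathbb E\sup_{x\in S}\Big|\sum_s\chi_s(x)\xi_s\Big|.$$

By Sauer's lemma, the vector $\chi(x)\in\{-1,0,1\}^m$ takes at most $(2m+1)^d$ values. Its number of nonzero entries is at most

$$J=\sup_{x\in S}\#\{s:|\langle w_s,x\rangle|\le2h\}.$$

By Gaussian concentration, the expectation of the supremum over the vectors $\xi_s$ is at most $\sqrt J(\sqrt d+\sqrt{2\Lambda})$.

To bound $J$, take a $1/m$-net of $S$ with at most $(3m)^d=e^\Lambda$ points. Then $J$ is at most the maximum of at most $e^\Lambda$ binomial variables $Y$, each of mean at most $\sqrt d(2mh+1)$. Since $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$, we get $\mathbb EJ\le\Lambda+2\sqrt d(2mh+1)$. Therefore

$$\mathbb EZ_2\le C\Big(\frac\Lambda m+d^{1/4}\sqrt{\frac{h\Lambda}m}\Big)\le C\,d^{1/4}(\Lambda/m)^a,$$

which proves (4).

**High probability.** Form $r=\lceil8\log(1/\delta)\rceil$ disjoint groups of $\lfloor m/r\rfloor$ nodes. By (3) and (4), the variable $Z$ of each group has mean at most $\varepsilon/8$. Call a group good if its $Z$ is at most $\varepsilon/2$.

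The groups are independent, and each is good with probability at least $3/4$. So at least half are good with probability at least $1-e^{-r/8}\ge1-\delta$. For a good group and any $g\in\mathcal K$, the norm $\|g\|_1$ is at most $\varepsilon$ plus twice the average of $|g|$ over the group. The good groups together contain at least $m/4$ nodes. Averaging over them gives (2).

**Duality.** Let $f=Tv\in\mathcal F$ and $x_1,\dots,x_n\in S$, and write $g_q=\sum_iq_i\varphi(\cdot,x_i)$. The minimax theorem and (2) give

$$\min_{\max_s|u_s|\le8}\max_i|f(x_i)-\hat f_u(x_i)|=\max_{\sum_i|q_i|\le1}\Big[\int\langle v,g_q\rangle\,d\tau-8\|g_q\|_{L_1(\hat\tau)}\Big]\le\varepsilon.$$

The set of admissible $u$ is compact, and each $x$ imposes a closed constraint on it. Hence a single $u$ works for all $x\in S$. ∎

### B.2 Proof of Proposition 2

Points $x_1,\dots,x_n$ are *$t$-shattered* by a class of functions if there are levels $r_i$ such that, for each $y\in\{-1,1\}^n$, some $f_y$ in the class satisfies $y_i(f_y(x_i)-r_i)\ge t$ for all $i$. We use the following result.

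**Theorem (Mendelson and Vershynin, 2003, Theorem 1).** *Consider a class of functions bounded by $1$, and $t\in(0,1)$. Let $n$ be the largest size of a $ct$-shattered set. For any probability measure, every subset of the class that is $t$-separated in $L_2$ has at most $(2/t)^{Cn}$ elements.*

**A band of eigenvalues.** Fix an even $L\ge d$, and let $L'$ be the smallest even integer with $b_{L'}\ge401\,b_L$. Since $b_{k+2}\le4b_k$ for $k\ge d$, we have $b_{L'}\le1604\,b_L$.

Let $E_0$ be the span of the harmonics of degree at most $L$. Let $E_1$ be the span of those of even degree in $(L,L']$. Then $\dim E_0\le2b_L$ and

$$N:=\dim E_1=b_{L'}-b_L\ge200\dim E_0.$$

Set $\lambda=\mu_{L'}$. The eigenvalues of $\Sigma$ on $E_1$ are at least $\lambda$. By (1), those on $E_0^\perp$ are at most $B\lambda$, for an absolute constant $B$.

Take an orthonormal basis $e_1,\dots,e_N$ of $E_1$ made of spherical harmonics, with eigenvalues $\lambda_j$. The functions $\psi_j=\lambda_j^{-1/2}T^*e_j$ are orthonormal. For each degree, the sums of $e_j(x)^2$ and of $|\psi_j(w)|^2$ do not depend on the choice of basis. Since $\varphi(Ow,Ox)=O\varphi(w,x)$ for every orthogonal matrix $O$, these sums are rotation invariant. Hence

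$$\sum_j|\psi_j(w)|^2=N\quad\text{and}\quad\sum_je_j(x)^2=N\qquad\text{for all }w,x\in S.\tag{6}$$

With $\zeta_j$ independent standard Gaussians, set

$$g=N^{-1/2}\sum_j\zeta_j\psi_j,\qquad G=N^{-1/2}\sum_j\zeta_j\sqrt{\lambda/\lambda_j}\,e_j.$$

Then $T^*G=\sqrt\lambda\,g$. Define also

$$V_0=T^*E_0,\qquad\mathcal G=\{\lambda^{-1/2}Tv:\ |v|\le1,\ v\perp V_0\}.$$

Each $f=\lambda^{-1/2}Tv\in\mathcal G$ is orthogonal to $E_0$. So $\|f\|_2^2=\lambda^{-1/2}\langle v,T^*f\rangle\le\sqrt B\,\|f\|_2$, that is, $\|f\|_2\le\sqrt B$.

**The side of the weights.** By (6), $\mathbb E|g(w)|^2=1$. As $g(w)$ is a centered Gaussian vector, $\mathbb E|g(w)|^4\le3$, and Hölder's inequality gives $\mathbb E|g(w)|\ge1/2$.

Fix $\psi\in V_0$. By the symmetry of $g$, we have $\mathbb E\|g-\psi\|_1\ge\mathbb E\|g\|_1\ge1/2$. The map $\zeta\mapsto\|g-\psi\|_1$ is $N^{-1/2}$-Lipschitz, so

$$\mathbb P(\|g-\psi\|_1\le1/4)\le e^{-N/32}.$$

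The $L_1$-ball of radius $3$ in $V_0$ has a $1/8$-net with at most $49^{\dim E_0}$ elements, and $49^{\dim E_0}e^{-N/32}\le1/4$. Also $\mathbb P(\|g\|_1>2)\le1/4$. Therefore, with probability at least $1/2$, the $L_1$-distance from $g$ to $V_0$ is at least $1/8$.

By the Hahn–Banach theorem, this distance is the supremum of $\langle v,g\rangle$ over $|v|\le1$ with $v\perp V_0$. Since $\langle v,g\rangle=\langle\lambda^{-1/2}Tv,G\rangle$, we obtain

$$\mathbb E\sup_{f\in\mathcal G}\langle f,G\rangle\ge\frac1{16}.\tag{7}$$

**The side of the inputs.** By (6), $\mathbb EG(x)^2\le1$ for all $x$. Thus $\mathbb E\|G\|_2\le1$ and $\mathbb E\|G\|_4\le3^{1/4}$.

Let $[f]$ denote $f$ clipped to $[-H,H]$. For $f\in\mathcal G$, we have $\rho(|f|>H)\le B/H^2$, so Hölder's inequality gives

$$|\langle f-[f],G\rangle|\le\sqrt B\,(B/H^2)^{1/4}\|G\|_4.$$

Fix an absolute constant $H\ge1$ for which the right side has mean at most $1/64$.

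Take a maximal $1/64$-separated subset of $\{[f]:f\in\mathcal G\}$ in $L_2(\rho)$, and let $\mathcal N$ be its size. Each $\langle[f],G\rangle$ is a centered Gaussian of variance at most $B/N$. Hence (7) implies

$$\frac1{16}\le\frac1{64}+\frac1{64}+\sqrt{\frac{2B\log\mathcal N}N},$$

so that $\log\mathcal N\ge cN$.

Apply the theorem above to the functions $[f]/H$. It yields $n\ge cN$ points that the clipped class $c$-shatters. For each labeling $y$, there are then $f_y,f_{-y}\in\mathcal G$ with $y_i\big([f_y]-[f_{-y}]\big)(x_i)\ge2c$ for all $i$. Clipping is non-decreasing and $1$-Lipschitz, so the same holds without clipping.

The function $\sqrt\lambda\,(f_y-f_{-y})/2$ belongs to $\mathcal F$, and it separates the labeling $y$ with margin $c\sqrt\lambda$. By (1), we have found at least $c\,b_L$ points for which every labeling has margin

$$\gamma_L:=c_2\,d^{-3/4}\,b_L^{-a},$$

where $c_2>0$ is an absolute constant.

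**Choice of the degree and the dimension.** The smallest even $L\ge d$ has $b_L\le4^d$, so its $\gamma_L$ is at least $e^{-C_0d}$ for an absolute $C_0\ge1$. Moreover $\gamma_{L+2}\ge\gamma_L/4$. If $\gamma\le e^{-C_0d}$, take the largest even $L$ with $\gamma_L\ge\gamma$. Then $\gamma_L<4\gamma$, and we get at least $c\,d^{-3/2}\gamma^{-2+2/d}$ points.

In general, set $\gamma_0=e^{-2C_0}$ and apply this construction in dimension

$$d'=\min\{d,\lfloor\log(1/\gamma)/C_0\rfloor\}\in[2,d_\gamma].$$

Embed the points in $\mathbb R^d$. Margins are preserved, since the direction of the first $d'$ coordinates of $w$ is uniform. If $d'<d$, then $\gamma^{2/d'}\ge e^{-4C_0}$, so $\gamma^{-2+2/d'}\ge c\,\gamma^{-2+2/d}$. Discarding points if necessary ensures $n\le\gamma^{-2}$. ∎

### B.3 Proof of Proposition 3

We count labelings, as in Baum (1988). Fix $n$ points in $\mathbb R^{d'}$, with $d'\ge2$. By Sauer's lemma, one neuron has at most $(n+1)^{d'+1}$ activation patterns on them. Once all $m$ patterns are fixed, the vector of outputs lies in a linear space of dimension at most $m(d'+1)+1$. Applying Sauer's lemma again, networks of width at most $m$ produce at most

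$$(n+1)^{2m(d'+1)+1}\le(n+1)^{4md'}$$

labelings. Here a zero output is read as the label $-1$; counting it as an error can only increase the number of errors.

Take the points of Proposition 2, with independent uniform labels. On these points, a network on $\mathbb R^d$ coincides with a network on $\mathbb R^{d'}$. By Hoeffding's inequality, a fixed labeling makes fewer than $0.49\,n$ errors with probability at most $e^{-n/5000}$.

Since $\log(n+1)\le3\log(1/\gamma)$, the largest $m$ allowed in the statement satisfies $4md'\log(n+1)<n/5000$ when $c$ is small enough. By a union bound, some choice of labels defeats all networks of at most this width. ∎

### B.4 Proof of Proposition 4

By Proposition 1, with probability at least $1-\delta$ there are weights $|u_s|\le8$ with $y\hat f_u(x)\ge\gamma/2$ almost surely. Let $U$ have blocks $\pm u_s/\sqrt{2m}$ in the positions of $w_s^\pm$, and set $\bar W=W_0+bU$. We have

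$$\|U\|\le8,\qquad\langle\nabla F(W_0;x),U\rangle=\hat f_u(x),\qquad\langle\nabla F(W_0;x),W_0\rangle=0.$$

**One step.** Define the convex function $R_t(W)=\mathbb E_P\,\ell\big(y\langle\nabla F(W_t;x),W\rangle\big)$. By homogeneity of the ReLU, $R_t$ and $R$ have the same value and gradient at $W_t$. Since $\|\nabla F\|\le1$ and $|\ell'|\le\min\{1,\ell\}$, we have $\|\nabla R(W_t)\|^2\le\min\{1,R(W_t)\}$. Expanding the square and using convexity gives

$$\|W_{t+1}-\bar W\|^2\le\|W_t-\bar W\|^2-R(W_t)+2R_t(\bar W).\tag{8}$$

**Risk of the reference point.** Each step has length at most $1$, so $\|W_t-W_0\|\le K$ for $t\le K$. A neuron of the pair $s$ can thus change its activation at $x$ only if $\beta|\langle z_s,x\rangle|\le K$.

Let $X_0$ be the set of $x$ for which this holds for some $s$. Its expected $P$-measure is at most $mK/\beta$. So $P(X_0)\le mK/(\beta\delta)$ with probability at least $1-\delta$.

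Outside $X_0$, we have $y\langle\nabla F(W_t;x),\bar W\rangle=b\,y\hat f_u(x)\ge\log(8/\epsilon)$, and the loss is at most $\epsilon/8$.

On $X_0$, each neuron that changed its activation alters $\langle\nabla F,W_0\rangle$ by at most $K/\sqrt{2m}$. The loss is thus at most $1+\sqrt{2m}\,K+8b\le4\sqrt m\,K$. By the choice of $\beta$, it follows that $R_t(\bar W)\le\epsilon/4$.

Summing (8) over $t<K$ gives

$$\frac1K\sum_{t<K}R(W_t)\le\frac{64b^2}K+\frac\epsilon2\le\epsilon.$$

For stochastic gradient descent, (8) holds with $P$ replaced by the current observation, and the steps still have length at most $1$. Taking expectations gives the same conclusion. ∎

### B.5 Proof of Proposition 6

Write $D=d-1$ and $p'=p/(p-1)$.

**Part (a).** Let $\alpha=4\Lambda/m$. We use polynomial partitioning (Guth and Katz, 2015; Guth, 2016) together with the bound of Warren (1968), in the following form. For a measure with a density on $\mathbb R^D$ and total mass $\omega$, and an integer $r\ge1$, there is a nonzero polynomial of degree at most $r$ such that:

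- the complement of its zero set has at most $Cr^D$ connected components;
- each component has mass at most $C\omega r^{-D}$;
- each hyperplane meets at most $Cr^{D-1}$ components.

Central projection transfers this to an open hemisphere, with great spheres in place of hyperplanes.

*Cells.* Consider a subset of an open hemisphere with measure $\omega\ge2C\alpha$, and take $r=\lfloor(\omega/(2C\alpha))^{1/D}\rfloor$. Its intersections with the components that carry mass at least $\alpha$ become cells. What remains has measure at most $\omega/2$, and we repeat the construction on it while possible. There are at most $C\Lambda$ rounds.

Treating the two hemispheres separately, any set of measure $\omega$ thus splits into cells of measure between $\alpha$ and $C\alpha$, and a leftover of measure at most $C\alpha$. For each $x$, the function $\varphi(\cdot,x)$ is constant on all but $C\Lambda(\omega/\alpha)^{1-1/D}$ of the cells.

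Apply this to $B_0=\{|v|\le1\}$ and to $B_j=\{2^{j-1}<|v|\le2^j\}$ for $1\le j\le j_1$. Here $j_1$ is the smallest integer with $2^{j_1}\ge\alpha^{-1/p}$. We have $\tau(B_j)\le C2^{-jp}$. The leftovers and the set $\{|v|>2^{j_1}\}$ together contribute at most $C\alpha^{1/p'}$ to $|Tv|$, and we discard them.

*Weights.* There are at most $m$ cells. With probability at least $1-2me^{-\alpha\lfloor m/2\rfloor}\ge1-\delta/2$, each contains at least two nodes. Condition on which cell each node belongs to. If $w_s,w_{s'}$ are the first two nodes of a cell $A$, set

$$u_s=m\,\tau(A)\,v(w_s),\qquad u_{s'}=m\int_Av\,d\tau-u_s.$$

Give weight zero to all other nodes.

At a fixed $x$, the quadrature errors of the different cells are independent. They have mean zero, because $u_{s'}$ is centered and independent of $w_{s'}$. The error of a cell $A\subset B_j$ is at most $C2^j\alpha$, and it vanishes if $\varphi(\cdot,x)$ is constant on $A$.

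By Hoeffding's inequality, with probability at least $1-\delta/2$, the error from each $B_j$ at each data point is at most

$$C\Lambda\,2^j\alpha^a\,\tau(B_j)^{1-a}\le C\Lambda\,\alpha^a\,2^{j(1-p(1-a))}\le C\Lambda\max\{\alpha^a,\alpha^{1/p'}\}.$$

The last step evaluates the bound at $j=0$ and $j=j_1$. Summing over $j$ gives a total error of at most $C\Lambda^2\alpha^{1/\theta}$. This is at most $\gamma/2$ by the assumption on $m$, since $\theta\le2$. Finally, as $p\ge2$,

$$\frac1m\sum_s|u_s|^2\le Cm\alpha\sum_j4^j\tau(B_j)\le C\Lambda.$$

**Part (b).** Suppose first that $\theta=2-2/d$. Take the $n\ge c\gamma^{-\theta}$ points of Proposition 2, and the largest $m$ with $md<n/2$. For any nodes, the functions $\hat f_u$ form a space of dimension at most $md$. By Sauer's lemma, they realize at most half of the labelings. By averaging, some labeling fails with probability at least $1/2$. It then also fails with at least this probability for smaller $m$.

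Suppose now that $\theta=p'$. For $0<\omega\le\pi/4$, take $x_0=(1,0,\dots,0)$ with label $-1$, and $x_\pm=(\cos\omega,\pm\sin\omega,0,\dots,0)$ with label $+1$. Let $A_\pm$ be the set of weights active on $x_\pm$ only, and $A_0$ the set of weights active on all three points. Then $\tau(A_\pm)=\omega/(2\pi)$ and $\tau(A_0)\ge1/4$. The function

$$v=c\,\omega^{-1/p}\Big(1_{A_+}+1_{A_-}-\frac{\tau(A_+)}{2\tau(A_0)}1_{A_0}\Big)x_0$$

has $L_p$-norm at most $1$, and it gives a margin of order $\omega^{1/p'}$. We may thus take $\omega=C\gamma^{p'}$.

With probability at least $1-2m\omega/\pi$, each neuron has the same activation on the three points. In that case every $\hat f_u$ satisfies $\hat f_u(x_+)+\hat f_u(x_-)=2\cos\omega\,\hat f_u(x_0)$, which is incompatible with the labels. For $m\le c\gamma^{-p'}$, this probability is at least $1/2$. ∎
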